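# On the Largest Spectral Gap for the Brownian Motion with Divergence Free Drifts of Given Mean Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Brownian motion on the flat torus of dimension $d\ge3$ with a smooth, time-independent, divergence free drift $b$. We optimize its convergence to equilibrium over all $b$ of mean speed $\int|b|\le c$, for large $c$. The relaxation time of every such drift is at least of order $1/c$. We show that the largest spectral gap is nevertheless of order $c^2$. More precisely, the least time needed to contract the $L^2$ distance to equilibrium by a factor $\epsilon\le1/2$ is of order $c^{-1}+c^{-2}\log(1/\epsilon)$. One drift, which depends on $c$ and is very fast on thin tubes, attains this order for all $\epsilon$. Under the stronger constraint $\sup|b|\le c$, we prove that the largest gap still grows faster than linearly in $c$, but we do not determine its order.

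## 1. Introduction

Let $\mathbf T=\mathbb T^d=\mathbb R^d/\mathbb Z^d$. By a *drift* we mean a smooth, time-independent vector field $b$ on $\mathbf T$ with $\operatorname{div}b=0$. The diffusion

$$dX(t)=b(X(t))\,dt+dB(t)\tag{1.1}$$

preserves Lebesgue measure. Its generator and semigroup are

$$L_b=\tfrac12\Delta+b\cdot\nabla,\qquad T^b_tf(x)=E_x[f(X(t))].$$

We write $\|T_t^b\|$ for the operator norm on the space $L^2_0$ of mean zero functions. The spectral gap, and the time needed to reach accuracy $\epsilon$, are

$$\rho(b)=\inf\{-\operatorname{Re}z:\ z\ne0\text{ in the spectrum of }L_b\},\qquad t_b(\epsilon)=\inf\{t:\|T^b_t\|\le\epsilon\}.$$

Testing on eigenfunctions gives

$$\|T^b_t\|\ge e^{-\rho(b)t}.\tag{1.2}$$

Equation (1.1) is the basic model for accelerating Markov chain Monte Carlo by a non-reversible perturbation. Hwang, Hwang-Ma and Sheu [12] found the best linear perturbation of a Gaussian diffusion; see also [14]. Franke, Hwang, Pai and Sheu [9] computed $\lim_{c\to\infty}\rho(cb)$ for fixed $b$. On the torus the gap can be made arbitrarily large [17], so the choice of a best drift becomes a meaningful problem once its size is limited.

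Sheu's lecture [19] ends by asking for the quantitative dependence of the gap on $b$, and for the prefactor in an estimate $\|T^b_t\|\le Ke^{-\rho(b)t}$. We study the extremal form of these questions. We measure $b$ by $\|b\|_1=\int_{\mathbf T}|b|$, the mean speed at which it carries the particle in equilibrium.

Transport across the torus at mean speed $c$ takes a time of order $1/c$ (Proposition 2.1). This suggests that the best gap is of order $c$. In fact it is of order $c^2$. Below, $C$ denotes positive constants depending only on $d$.

**Theorem 1.1.** *Let $d\ge3$ and $c\ge6d$. Then*

$$\frac{c^2}{252\,d^2}\le\sup_{\|b\|_1\le c}\rho(b)\le Cc^2 .$$

The two time scales fit together as follows.

**Theorem 1.2.** *Let $d\ge3$ and $c\ge6d$. Every drift with $\|b\|_1\le c$ satisfies*

$$t_b(\epsilon)\ge\frac1C\Big(\frac1c+\frac{\log(1/\epsilon)}{c^2}\Big),\qquad0<\epsilon\le\tfrac12 .$$

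*There is a drift $b_c$ with $\|b_c\|_1\le c$ such that*

$$t_{b_c}(\epsilon)\le C\Big(\frac1c+\frac{\log(1/\epsilon)}{c^2}\Big),\qquad0<\epsilon\le\tfrac12 .$$

*For this drift, if $0<\lambda\le1$ and $\|T_t^{b_c}\|\le Ke^{-\lambda\rho(b_c)t}$ for all $t$, then $K\ge\frac12e^{\lambda c/C}$.*

Thus accuracy $e^{-c}$ takes only a constant factor more time than accuracy $1/2$. Also, no prefactor polynomial in the mean speed and the gap is valid for all drifts, even if only a fixed fraction of the rate is kept.

The fields $b_c$ are very large on thin tubes. Superlinear growth of the gap does not depend on this feature.

**Theorem 1.3.** *Let $d\ge3$. Then*

$$\lim_{c\to\infty}\ \frac1c\sup_{\|b\|_\infty\le c}\rho(b)=\infty .$$

In all three theorems the shape of the drift may depend on $c$. We know of no earlier steady drifts on the torus whose gap grows faster than their speed.

The upper estimate is the easier part, and comes from the trace of the semigroup (Section 2). For the lower estimate we first allow jumps. A particle on the circle with velocity $v$, which jumps from $x$ to $-x$ at rate $v/|x|+1/(2x^2)$, has a generator that can be put in triangular form. After truncation of the rate, its gap is at least $v^2/2$ (Section 3). We then replace the jumps by thin tubes at the same cost in mean speed (Section 4). Theorem 1.3 has a separate, probabilistic proof by regeneration (Section 5).

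We now compare with earlier work.

**Relaxation times.** Constantin, Kiselev, Ryzhik and Zlatoš [6] characterized the $b$ for which $\|T^{cb}_t\|\to0$. Sznitman and Widmayer [21] did the same for time averages. Wei [23] obtained a universal prefactor, with a resolvent bound in place of $\rho(b)$. The known limits on non-reversible acceleration [5, 7] concern mixing and relaxation times, as does Proposition 2.1. Theorem 1.1 shows how far the gap can exceed a limit of this kind.

**Time-dependent drifts.** The rate $c^2$ appears in the simulations of Miles and Doering [16], for flows adapted to the initial datum. Rowan [18] constructed particular solutions that decay superexponentially. The bounded flow of Hess-Childs and Rowan [11], repeated periodically, gives a rate of order at least $c\log c$ for all data. Turning time into a space coordinate does not produce a steady drift with a large gap, because functions of that coordinate are not accelerated.

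**Sources of the method.** The term $v/|x|$ is suggested by Castro and Cox [4], who found that the damping $1/x$ extinguishes a vibrating string in finite time; see also [10]. Discrete relatives are the lazy swaps of Angel and Holroyd [1] and the matrices with trivial spectrum of Mehta and Schulman [15]. The isometry (3.2) is a classical property of the Hardy operator [2]. That thin fibres create nonlocal terms is known in homogenization [3]. Traces were used by Jin and Zworski [13] to produce resonances of Anosov flows.

## 2. Trace

The two estimates of this section hold in every dimension. We will often use the energy identity

$$\frac d{dt}\|T^b_tf\|_2^2=-\|\nabla T^b_tf\|_2^2.\tag{2.1}$$

**Proposition 2.1.** *If $c\ge1$ and $\|b\|_1\le c$, then $\|T^b_t\|>1/2$ for $t\le1/(70c)$.*

*Proof.* Let $f=\sqrt2\cos2\pi x_1$. Since $\|T_t^bf\|_2\le1$ and $\|T^b_tf\|_\infty\le\sqrt2$,

$$\frac d{dt}\int f\,T^b_tf=\int\big(\tfrac12\Delta f-b\cdot\nabla f\big)T^b_tf\ge-2\pi^2-4\pi c\ge-33c .$$

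The integral $\int fT^b_tf$ starts at $1$ and is at most $\|T_t^b\|$. ∎

**Proposition 2.2.** *Every drift satisfies $\rho(b)\le C(1+\|b\|_1^2)$.*

*Proof.* Let $p_t(x,y)$ be the kernel of $T^b_t$, and let $h_t(x,y)$ be the kernel for $b=0$. For mean zero $g$, Nash's inequality reads $\|g\|_2^{2+4/d}\le C\|\nabla g\|_2^2\|g\|_1^{4/d}$. Apply it to $g=p_t(x,\cdot)-1$, which has $\|g\|_1\le2$, and use (2.1) for $-b$. This gives $\iint(p_t-1)^2\le Ct^{-d/2}$, uniformly in $b$.

Let $\nu_j$ be the nonzero eigenvalues of $T^b_{t/2}$ on $L_0^2$, with algebraic multiplicity. They satisfy $|\nu_j|\le e^{-\rho(b)t/2}$. By Weyl's inequality, $\sum|\nu_j|^2$ is at most the squared Hilbert–Schmidt norm. By Lidskii's theorem, the trace of a trace class operator is the sum of its eigenvalues (see [20] for both). Taking the trace on $L^2(\mathbf T)$, we obtain

$$|\operatorname{tr}T^b_{2t}-1|=\Big|\sum_j\nu_j^4\Big|\le Ct^{-d/2}e^{-\rho(b)t}.\tag{2.2}$$

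We next bound the trace from below. Duhamel's formula gives

$$p_t(\cdot,y)-h_t(\cdot,y)=\int_0^tT^b_{t-s}\big(b\cdot\nabla h_s(\cdot,y)\big)\,ds .$$

The semigroup contracts $L^1$, and $\int|\nabla_xh_s(x,y)|\,dy\le Cs^{-1/2}$. Hence

$$\iint|p_t-h_t|\le C\|b\|_1\sqrt t .$$

Put $e=(h_t-p_t)_+$, so that $p_t\ge h_t-e\ge0$. Since $h_t$ is symmetric, for $t\le1$ we have

$$\operatorname{tr}T^b_{2t}=\iint p_t(x,y)p_t(y,x)\ge\iint h_t^2-2\|h_t\|_\infty\iint e\ge(4\pi t)^{-d/2}\big(1-C\|b\|_1\sqrt t\big).$$

Take $t=\delta/(1+\|b\|_1^2)$ with $\delta=\delta(d)$ small. Then $\operatorname{tr}T^b_{2t}-1\ge\frac12(4\pi t)^{-d/2}$, and (2.2) yields $\rho(b)t\le C$. ∎

## 3. Reflections

Identify $\mathbb T^1$ with $[-\frac12,\frac12]$. For $v\ge1$ and a continuous even function $a>0$, let

$$Au(x)=\tfrac12u''(x)+vu'(x)+a(x)\big(u(-x)-u(x)\big).$$

The jump term is bounded, symmetric and nonpositive on $L^2$. So $A$, with domain $H^2$, generates a contraction semigroup which preserves constants and means.

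We begin with the calculation that dictates the choice of $a$. For a real function $u$ and $0<x\le\frac12$, set

$$F(x)=\frac1{2x}\int_{-x}^xu,\qquad p(x)=u(x)-F(x),\qquad q(x)=u(-x)-F(x).\tag{3.1}$$

Then $F'=(p+q)/(2x)$, so $(2xF^2)'=u(x)^2+u(-x)^2-p^2-q^2$. Integrating, first for continuous $u$ and then by density,

$$\int_0^{1/2}(p^2+q^2)=\int_{\mathbb T^1}u^2-\Big(\int_{\mathbb T^1}u\Big)^2.\tag{3.2}$$

Now let $u\in C^2(\mathbb T^1)$. Then $p,q\in C^2[0,\frac12]$, and

$$p(0)=q(0)=0,\qquad p(\tfrac12)=q(\tfrac12),\qquad(p'+q')(\tfrac12)=-4p(\tfrac12).\tag{3.3}$$

The jump term is odd, so the mean of $Au$ over $[-x,x]$ is

$$\frac{p'+q'+2F'}{4x}+\frac{v(p-q)}{2x}=\frac12F''+\frac{p+q}{2x^2}+\frac{v(p-q)}{2x}.$$

Therefore the pair $(P,Q)$ that (3.1) associates with $Au$ is

$$\begin{aligned}P&=\tfrac12p''+vp'+\frac vxq-\frac{p+q}{2x^2}-a(p-q),\\Q&=\tfrac12q''-vq'-\frac vxp-\frac{p+q}{2x^2}+a(p-q).\end{aligned}\tag{3.4}$$

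The function $p$ disappears from the second line exactly when $a$ equals

$$a_*(x)=\frac vx+\frac1{2x^2}.$$

Wherever $a=a_*$, we have

$$\begin{aligned}P&=\tfrac12p''+vp'-\Big(\frac1{x^2}+\frac vx\Big)p+\frac{2v}xq,\\Q&=\tfrac12q''-vq'-\Big(\frac1{x^2}+\frac vx\Big)q.\end{aligned}\tag{3.5}$$

Each diagonal term describes a Brownian motion with drift $\pm v$ killed at the origin, which suggests the decay rate $v^2/2$.

The rate $a_*$ has to be truncated, because $\int_0 xa_*\,dx$ diverges. The divergence is only logarithmic, so we can afford to truncate at an exponentially small distance. Set

$$x_1=\frac1{3v},\qquad x_0=x_1e^{1/3-v/2},\qquad a(x)=a_*(\max(|x|,x_0)).\tag{3.6}$$

**Proposition 3.1.** *With the choice (3.6),*

$$\int_{-1/2}^{1/2}2|x|\,a(x)\,dx\le5v,\qquad\|e^{tA}\|_{L_0^2\to L^2_0}\le e^{v-v^2t/2}.$$

*Proof.* The integral is at most

$$2v+1+2\log\frac1{2x_0}=3v+\frac13+2\log\frac{3v}2\le5v .$$

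For the second estimate, define the continuous function

$$\theta(x)=\begin{cases}0,&0\le x\le x_0,\\ \log(x/x_0),&x_0\le x\le x_1,\\ v(\frac12-x),&x_1\le x\le\frac12.\end{cases}$$

It satisfies $0\le\theta\le v/2$. Put $y=e^{-\theta}p$, $z=e^\theta q$ and $\mathcal E(u)=\int_0^{1/2}(y^2+z^2)$. We claim that for $u\in C^2(\mathbb T^1)$,

$$\int_0^{1/2}\big(e^{-2\theta}pP+e^{2\theta}qQ\big)\le-\frac{v^2}2\mathcal E(u).\tag{3.7}$$

Integrate by parts and use (3.3). The terms of (3.4) containing derivatives contribute

$$-2p(\tfrac12)^2-\frac12\int(y'^2+z'^2)+\int\big(\tfrac12\theta'^2+v\theta'\big)(y^2+z^2).$$

Discard the first two terms. Let $I(x)$ be the last integrand plus the contribution of the terms of (3.4) without derivatives.

For $x>x_0$ we use (3.5). Since $2e^{-2\theta}pq=2e^{-2\theta}yz\le y^2+z^2$,

$$I\le\Big(\frac12\theta'^2+v\theta'-\frac1{x^2}\Big)(y^2+z^2).$$

On $(x_1,\frac12)$ the coefficient is at most $-v^2/2$. On $(x_0,x_1)$ it equals $v/x-1/(2x^2)\le-1/(6x^2)\le-3v^2/2$.

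For $x<x_0$ we have $\theta=0$, and the terms with $v/x$ in (3.4) cancel. Since $a\ge1/(2x_0^2)$ there,

$$I=-\frac{(p+q)^2}{2x^2}-a(p-q)^2\le-\frac{p^2+q^2}{x_0^2}\le-9v^2(y^2+z^2).$$

This proves (3.7).

The domain of $A^2$ is dense, invariant under the semigroup, and contained in $C^2$. So (3.7) gives $\mathcal E(e^{tA}u)\le e^{-v^2t}\mathcal E(u)$ for all $u\in L^2$. By (3.2), $e^{-v}\|u\|_2^2\le\mathcal E(u)\le e^v\|u\|_2^2$ on $L_0^2$, and the estimate follows. ∎

On $\mathbf T$ we run $d$ independent copies. Let $\sigma_k$ change the sign of the $k$-th coordinate, and let $b_0=(v,\dots,v)$. The generator is

$$\mathcal Au=\tfrac12\Delta u+b_0\cdot\nabla u+Ju,\qquad Ju(x)=\sum_{k=1}^da(x_k)\big(u(\sigma_kx)-u(x)\big).$$

The space $L^2_0(\mathbf T)$ is an orthogonal sum of invariant tensor products, each having at least one factor $L_0^2(\mathbb T^1)$. Hence

$$\|e^{t\mathcal A}\|_{L^2_0\to L^2_0}\le e^{v-v^2t/2}.\tag{3.8}$$

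## 4. Resolvent

We now produce the jumps with a drift. A small sink captures the particle, a thin tube carries it to the reflected point, and a small source releases it. The tube costs its flux times its length in $L^1$, however thin it is. For $d\ge3$ a curve has zero capacity, so the tubes have no other effect in the limit.

**Proposition 4.1.** *Let $d\ge3$ and fix $v\ge1$. There are drifts $b_n$ with $\|b_n\|_1\le6dv$ such that*

$$(1-L_{b_n})^{-1}f\to(1-\mathcal A)^{-1}f\quad\text{in }L^2,\qquad f\in L^2(\mathbf T).$$

*Proof.* **Step 1: sources and sinks.** Let $G$ be the multiple of $|x|^{2-d}$ with $-\Delta G=\delta_0$. Choose points $\xi_k^\pm$, $1\le k\le d$, and $s>0$ so that the $2d$ closed balls $\bar B(\xi_k^\pm,3s)$ are disjoint and lie in $B(0,1)$.

There are integrable fields $e_k$, compactly supported in $B(0,1)$ and smooth away from $\xi_k^\pm$, such that

$$\operatorname{div}e_k=\delta_{\xi_k^+}-\delta_{\xi_k^-},\qquad e_k=\begin{cases}-\nabla G(\cdot-\xi_k^+)&\text{on }B(\xi^+_k,2s),\\0&\text{on }B(\xi^+_j,2s),\ j\ne k.\end{cases}$$

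To obtain them, cut off $\mp\nabla G(\cdot-\xi_k^\pm)$ between the radii $2s$ and $3s$, and add the two fields. The error in the divergence is smooth, has integral zero, and has compact support in the connected open set $B(0,1)\setminus\bigcup_j\bar B(\xi_j^+,2s)$. It is therefore the divergence of a smooth field compactly supported in that set, which we subtract.

**Step 2: the drift.** Divide $\mathbf T$ into cubes $Q$ of side $h$ with vertices in $h\mathbb Z^d$, where $1/h$ is an integer. Let $x_Q$ be the centre of $Q$, and let $0<\eta<1/4$. For $i=(Q,k)$ put

$$i'=(\sigma_kQ,k),\qquad\phi_i=\int_Qa(x_k)\,dx=\phi_{i'},\qquad e_i(x)=(\eta h)^{1-d}e_k\Big(\frac{x-x_Q}{\eta h}\Big).$$

The source and sink of $e_i$ are $\xi_i^\pm=x_Q+\eta h\xi_k^\pm$, and $\|e_i\|_1\le Ch$.

Since $d\ge3$, general position gives pairwise disjoint polygonal arcs $\Gamma_i$ from $\xi_{i'}^-$ to $\xi_i^+$, of length at most $\operatorname{dist}(x_Q,\sigma_kx_Q)+h$. Let $\gamma_i$ be the unit tangent vector times arc length on $\Gamma_i$. Then $\operatorname{div}\gamma_i=\delta_{\xi^-_{i'}}-\delta_{\xi_i^+}$. Because $\phi_i=\phi_{i'}$, the vector measure

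$$\beta=E+\sum_i\phi_i\gamma_i,\qquad\text{where }E=\sum_i\phi_ie_i,$$

is divergence free.

Let $\beta_\varepsilon$ and $E_\varepsilon$ be the convolutions with a nonnegative radial mollifier supported in $B(0,\varepsilon)$. Our drift is $b=b_0+\beta_\varepsilon$. By Proposition 3.1,

$$\|b\|_1\le\sqrt d\,v+5dv+Ch\int a,$$

which is at most $6dv$ for small $h$.

**Step 3: test functions.** Let $f,\varphi$ be smooth, and let $u-L_bu=f$. The maximum principle and the energy estimate give $\|u\|_\infty+\|u\|_{H^1}\le C\|f\|_\infty$. For every Lipschitz function $\Psi$,

$$\int(u-f-b_0\cdot\nabla u)\Psi+\int\big(\tfrac12\nabla u+u\beta_\varepsilon\big)\cdot\nabla\Psi=0.\tag{4.1}$$

We choose, in this order, $\eta$, $h$, a radius $r$, cutoffs $\zeta_i$, and $\varepsilon$. We write $o(1)$ for a quantity bounded by $\|f\|_\infty\|\varphi\|_{C^1}$ times a number that these choices make arbitrarily small, independently of $f$ and $\varphi$.

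First modify $\varphi$ by a cutoff in each $B(x_Q,2\eta h)$, to obtain $\tilde\varphi$ with

$$\tilde\varphi=\varphi(x_Q)\text{ on }B(x_Q,\eta h),\qquad\|\tilde\varphi-\varphi\|_{H^1}\le C\eta^{d/2}\|\varphi\|_{C^1}.$$

Next let $R=s\eta h$ and $r<R$. Write $G_i=G(\cdot-\xi_i^+)$, and let $G(r),G(R)$ be the values of $G$ at these radii. Define $w_i=1$ on $B(\xi_i^+,r)$ and $w_i=0$ outside $B(\xi_i^+,R)$. On the annulus between them, let $w_i=W_i(G_i)$, where

$$W_i(g)=\frac{1-e^{-2\phi_i(g-G(R))}}{1-\vartheta_i},\qquad\vartheta_i=e^{-2\phi_i(G(r)-G(R))}.$$

Note that $\vartheta_i\to0$ as $r\to0$. Put

$$d_i=\varphi(\sigma_kx_Q)-\varphi(x_Q),\qquad\psi=\tilde\varphi+\sum_id_iw_i.$$

Then $\|\psi-\varphi\|_2\le C\eta^{d/2}\|\varphi\|_{C^1}$. Near both ends of $\Gamma_i$, the function $\psi$ equals the same constant $\varphi(\sigma_kx_Q)$.

Finally, fix disjoint neighbourhoods of the arcs. The arcs have zero capacity, so there are smooth $\zeta_i$, supported in these neighbourhoods and equal to $1$ near $\Gamma_i$, with arbitrarily small $H^1$ norm. Set

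$$\Psi=\psi+\sum_i\zeta_i\big(\varphi(\sigma_kx_Q)-\psi\big).$$

**Step 4: the limit.** The function $\Psi$ is constant near each arc. Hence $\beta_\varepsilon\cdot\nabla\Psi=E_\varepsilon\cdot\nabla\Psi$ for small $\varepsilon$.

The difference $\Psi-\psi$ is arbitrarily small in $H^1$. It vanishes on a neighbourhood of the sources and sinks that does not depend on the $\zeta_i$. Outside that neighbourhood, $E_\varepsilon$ is bounded uniformly for small $\varepsilon$. So we may replace $(\beta_\varepsilon,\Psi)$ by $(E_\varepsilon,\psi)$ in (4.1), with error $o(1)$.

For small $\varepsilon$ we have $E_\varepsilon\cdot\nabla\tilde\varphi=0$. On the $i$-th annulus, the mean value property gives $E_\varepsilon=-\phi_i\nabla G_i$. Since $W_i''=-2\phi_iW_i'$ and $G_i$ is harmonic there,

$$\int\big(\tfrac12\nabla u+uE_\varepsilon\big)\cdot\nabla w_i=\frac12\int_{\text{annulus}}\nabla\big(uW_i'(G_i)\big)\cdot\nabla G_i=\frac{\phi_i}{1-\vartheta_i}\big(\vartheta_i\bar u_{i,r}-\bar u_{i,R}\big).$$

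Here $\bar u_{i,r}$ and $\bar u_{i,R}$ are the means of $u$ on the two boundary spheres. Thus (4.1) becomes

$$\int(u-f-b_0\cdot\nabla u)\varphi+\frac12\int\nabla u\cdot\nabla\varphi=\sum_id_i\phi_i\bar u_{i,R}+o(1).\tag{4.2}$$

Let $u_Q$ be the mean of $u$ on $Q$. The trace and Poincaré inequalities, rescaled to $Q$, give

$$|\bar u_{i,R}-u_Q|^2\le C(\eta)h^{2-d}\int_Q|\nabla u|^2.$$

So $\sum_i\phi_i|\bar u_{i,R}-u_Q|\le C(\eta)\|a\|_\infty h\|\nabla u\|_2$, and we may replace $\bar u_{i,R}$ by $u_Q$ in (4.2). The step function equal to $h^{-d}\sum_kd_{(Q,k)}\phi_{(Q,k)}$ on $Q$ converges uniformly to $J\varphi$. Hence the right side of (4.2) is $\int uJ\varphi+o(1)$.

Choose a sequence of parameters along which the errors tend to zero, and let $b_n,u_n$ be the corresponding drifts and solutions. Since $J$ is symmetric, every weak $H^1$ limit point of $u_n$ solves $u-\mathcal Au=f$. This solution is unique, so Rellich's theorem gives convergence in $L^2$. The resolvents are contractions, so the convergence extends to all $f\in L^2$. ∎

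**Proof of Theorems 1.1 and 1.2.** Take $v=c/(6d)$ and the drifts $b_n$ of Proposition 4.1. By the Trotter–Kato theorem [8, Section III.4], strong convergence of the resolvents of contraction semigroups implies strong convergence of the semigroups. So $T_t^{b_n}\to e^{t\mathcal A}$ strongly.

We need an estimate in operator norm. Let $f_n\in L_0^2$ be unit vectors. By (2.1) there is $s_n\le1/v$ such that $g_n=T^{b_n}_{s_n}f_n$ has $\|\nabla g_n\|_2^2\le v$. Every subsequence has a further subsequence along which $g_n\to g$ in $L^2_0$, with $\|g\|_2\le1$. Along it, by (3.8),

$$\|T^{b_n}_{7/v}f_n\|_2\le\|T^{b_n}_{6/v}g_n\|_2\to\|e^{(6/v)\mathcal A}g\|_2\le e^{-2v}.$$

Therefore $\|T^{b_n}_{7/v}\|\le e^{-v}$ for large $n$. Let $b_c$ be one such $b_n$. The semigroup property gives

$$\|T_t^{b_c}\|\le e^{v-v^2t/7},\qquad t\ge0.\tag{4.3}$$

By (1.2), $\rho(b_c)\ge v^2/7=c^2/(252d^2)$. Together with Proposition 2.2, this proves Theorem 1.1.

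The upper bound on $t_{b_c}(\epsilon)$ follows from (4.3). For any $b$ with $\|b\|_1\le c$, Proposition 2.1 gives $t_b(\epsilon)\ge1/(70c)$. Also, (1.2) and Proposition 2.2 give $t_b(\epsilon)\ge\log(1/\epsilon)/(Cc^2)$. This proves the lower bound. Finally, Proposition 2.1 at $t=1/(70c)$ gives $K\ge\frac12e^{\lambda\rho(b_c)/(70c)}\ge\frac12e^{\lambda c/C}$. ∎

## 5. Examples with Bounded Speed

In this section we change the unit of time and consider

$$dZ=b(Z)\,dt+\sqrt\kappa\,dB,\tag{5.1}$$

whose gap is $\kappa\rho(b/\kappa)$. We seek drifts bounded by a constant $C_0(d)$ for which this gap is as large as we like, for all small $\kappa$.

Put $m=d-1\ge2$. Write points as $(x,y)$ with $y\in\mathbb T^m$, and write $Z=(X,Y)$ with $X$ lifted to $\mathbb R$. Distances between laws are in total variation, and $U$ is uniform on $\mathbb T^1$.

The particle will circulate in the $x$ direction. On each turn, one layer makes $Y$ nearly uniform, and a second layer delays the particle by an amount depending on $Y$. The completion times of the turns then nearly form a renewal process. We choose its step law so that it forgets its origin faster than any exponential.

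We use the following standard fact.

**Lemma 5.1.** *Let a real random variable $\zeta$ have a density and take values in an open set $O$. If $F_n\to F$ in $C^1_{\rm loc}(O)$ and $F'\ne0$ almost everywhere, then the law of $F_n(\zeta)$ converges to that of $F(\zeta)$ in total variation.*

*Proof.* Approximate the density in $L^1$ by a finite sum of continuous functions, each supported in a compact interval of $O$ on which $F'\ne0$. For each term, apply the change of variables formula. ∎

Let $D$ be Dickman's function: it is continuous, $D=1$ on $[0,1]$, and $tD'(t)=-D(t-1)$ for $t>1$. It is positive and nonincreasing, $D(t)\le1/\Gamma(t+1)$, and $\int_0^\infty D=e^\gamma<1.8$, where $\gamma$ is Euler's constant [22, Chapter III.5].

Let $\xi\ge1$ be a random variable with $P(\xi>t)=D(t)$. Call a function of $t$ *negligible* if it is $O(e^{-\lambda t})$ for every $\lambda$.

**Lemma 5.2.** *For the renewal process with steps distributed as $\xi$, the law of the overshoot above $t$ is within a negligible distance of the law with density $e^{-\gamma}D$.*

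*Proof.* Let $w=-D'$, and let $\omega=\sum_{n\ge1}w^{*n}$ be the renewal density. Taking Laplace transforms gives $-\hat w'=e^{-z}(1-\hat w)/z$. Since $1+\hat\omega=(1-\hat w)^{-1}$, we get $-\hat\omega'=e^{-z}(1+\hat\omega)/z$. Thus $\omega=0$ on $(0,1)$, and

$$t\omega(t)=1+\int_0^{t-1}\omega,\qquad t>1 .$$

So $\omega$ is Buchstab's function, and its classical estimate follows quickly. We have $\omega=1/t$ on $(1,2)$ and $t\omega'(t)=-\int_{t-1}^t\omega'$ for $t>2$. By induction, $|\omega'|\le1/n!$ on $(n,n+1)$. Hence $\omega$ has a limit $\omega_\infty$, and $\omega-\omega_\infty$ is negligible.

The overshoot has density $s\mapsto w(t+s)+\int_0^t\omega(t-r)w(r+s)\,dr$. Its $L^1$ distance from $\omega_\infty D$ is at most

$$D(t)+\int_0^t|\omega(t-r)-\omega_\infty|D(r)\,dr+\omega_\infty\int_t^\infty D,$$

which is negligible. Comparing total masses gives $\omega_\infty=e^{-\gamma}$. ∎

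We now build the two layers. Let $\pi_\kappa$ be the product of the normal law with mean $1/4$ and variance $\kappa/4$ and the uniform law on $\mathbb T^m$.

**Lemma 5.3.** *Let $\epsilon>0$. For all small $\kappa$ there is a smooth field $V:\mathbb R\times\mathbb T^m\to\mathbb R^m$ with $\operatorname{div}_yV=0$ and $|V|\le C$, vanishing for $x$ outside a fixed compact subset of $(0,\frac14)$, with the following property. For $b=(1,V)$ and every starting point $(0,y)$, the law of $Z(\frac14)$ is within $\epsilon$ of $\pi_\kappa$.*

*Proof.* It suffices to obtain an error $C\epsilon$. Divide $[0,\frac14]$ into $3m+2$ stages of equal length $\ell$. Fix a smooth $\alpha\ge0$ with support in $(0,\ell/2)$ and $\int\alpha=1$. On the stage starting at $x'$, the field $V$ will be $\alpha(x-x')$ times a field of $y$ alone.

Let $\mathbf e_1,\dots,\mathbf e_m$ be the coordinate vectors, and put $y_0=y_m$. The stages form three blocks.

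- The first and third blocks consist of one stage with field $0$, followed by the $m$ shears $\cos(2\pi Ny_{j-1})\mathbf e_j$, $j=1,\dots,m$. Here $N=\lceil1/(\delta\sqrt\kappa)\rceil$.
- The second block consists of the $m$ shears $\psi(My_{j-1})\mathbf e_j$, $j=1,\dots,m$. Here $\psi:\mathbb T^1\to[0,1]$ is a smoothed triangle wave such that the law of $\psi(U)$ is within $\epsilon$ of uniform.

The number $\delta>0$ and the integer $M$ will not depend on $\kappa$.

Condition on a path of $X$ with $\sup_{t\le1/4}|X(t)-t|\le\kappa^{1/4}$. This event has probability tending to one, and all estimates below are uniform over such paths. For small $\kappa$ the stages act one after another, on time intervals of length $\ell$, with amplitudes $\tilde\alpha$ that converge uniformly to $\alpha$.

Let $K$ be the conditional transition kernel of $Y$ over the first or the third block. It preserves the uniform law, and each of its stages commutes with translations by $N^{-1}\mathbb Z^m$. We claim that for suitable $\delta$ and $s_0>0$, and all small $\kappa$,

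$$\|K(y,\cdot)-K(y',\cdot)\|_{TV}\le\epsilon\qquad\text{if }|y-y'|\le s_0.\tag{5.2}$$

Write $y'-y=s'+s$, with $s\in N^{-1}\mathbb Z^m$, $|s_j|\le s_0$ and $|s'|\le\sqrt m/N$. The stage without shear removes the shift $s'$ at a cost $C|s'|/\sqrt\kappa\le C\delta$. Fix $\delta$ so that this is at most $\epsilon/2$. The shift $s_j\mathbf e_j$ commutes with the stages before the $j$-th shear. So it is enough to show that the kernel $K_j$ of that shear satisfies

$$\sup_y\|K_j(y+s_j\mathbf e_j,\cdot)-K_j(y,\cdot)\|_{TV}\to0\qquad\text{as }(s_j,\kappa)\to0.\tag{5.3}$$

During this stage, write the Brownian motion driving $Y_{j-1}$ as $B^\perp(t)+\zeta\min(t,\ell-t)$, with $\zeta$ Gaussian and independent of $B^\perp$. Condition on all the noise except $\zeta$. Only the $j$-th coordinate of the endpoint depends on $\zeta$, and it does so through the additive term

$$F(\zeta)=\int_0^\ell\tilde\alpha(t)\cos2\pi N\big(y_{j-1}+\sqrt\kappa(B^\perp(t)+\zeta t)\big)\,dt .$$

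Take any sequence of data in (5.3), and pass to a subsequence along which $Ny_{j-1}$ converges modulo $1$. Then $F$ converges in $C^1_{\rm loc}$ to

$$\zeta\mapsto\int\alpha(t)\cos\big(\vartheta(t)+2\pi\zeta t/\delta\big)\,dt$$

for some continuous $\vartheta$. This is the Fourier transform of a nonzero integrable function of compact support, so it is analytic and nonconstant. By Lemma 5.1, the laws of $F(\zeta)$ and $F(\zeta)+s_j$ have the same limit. Dominated convergence in the remaining noise proves (5.3), and hence (5.2).

Choose $M$ with $\sqrt m/M<s_0/2$. By (5.2) and translation covariance, the law after the first block changes by at most $\epsilon$ if we add an independent uniform point of $N^{-1}\mathbb Z^m\cap[0,1/M)^m$. As $\kappa\to0$, this point can be coupled with a uniform point $U'$ of $[0,1/M)^m$ so that their difference tends to zero in probability.

The second block converges in probability, uniformly in its starting point, to the composition $\Phi$ of the maps $y_j\mapsto y_j+\psi(My_{j-1})$. For fixed $y$,

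$$\Phi(y+U')=y+U'+(\psi(U_1),\dots,\psi(U_m)),$$

where, modulo $1$,

$$U_1=M(y_m+U'_m),\qquad U_j=M\big(y_{j-1}+U'_{j-1}+\psi(U_{j-1})\big)\quad(j\ge2).$$

Each $U_j$ involves a new coordinate of $U'$, so the $U_j$ are independent and uniform. Thus, with probability tending to one, the position after the second block is within distance $s_0$ of a random point whose law is within $m\epsilon$ of uniform. By (5.2), the conditional law of $Y$ after the third block is within $(m+3)\epsilon$ of uniform. Averaging over $X$ completes the proof. ∎

**Lemma 5.4.** *Let $\tau$ be smooth on $\mathbb T^1$, with $\tau\ge0.55$, $\int\tau=1$ and $\tau'\ne0$ almost everywhere. There is a drift $b^0$, bounded by an absolute constant, with the following properties.*

1. *Its $x$ component is positive, and $b^0=(1,0)$ for $x\notin(0.3,0.9)$ modulo $1$.*
2. *Its trajectory from $(0,y)$ reaches $x=1$ at time $\tau(y_1)$.*
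3. *If (5.1), with drift $b^0$, starts with law $\pi_\kappa$, then the law of the hitting time of $x=1$ converges in total variation to that of $\tau(U)-\frac14$ as $\kappa\to0$.*

*Proof.* Fix a smooth $\chi$ with support in $(0.3,0.9)$, $0\le\chi\le1$ and $\int\chi=\frac12$, and extend it periodically. Let $g(\eta)=2\int_0^\eta(\tau-1)$. Then $g$ is periodic, $|g|\le4$ and $1+\chi g'\ge0.1$.

Solve $y_1=\eta+\chi(x)g(\eta)$ for $\eta=H(x,y_1)$, and set

$$b^0=(\partial_{y_1}H,-\partial_xH,0,\dots,0)=\frac{(1,\ \chi'(x)g(\eta),\ 0,\dots,0)}{1+\chi(x)g'(\eta)}.$$

This field is periodic, divergence free and bounded by an absolute constant. Along a trajectory $\eta$ is constant, so the crossing time is $\int_0^1(1+\chi g')\,dx=\tau(\eta)$. This proves 1 and 2.

For 3, divide the circle of initial values $\eta$ into finitely many arcs, on each of which $\tau$ oscillates by less than $0.01$. It is enough to treat one arc. There is a time $t_0$ at which all trajectories starting from $x=\frac14$ and this arc lie in $0.92<x<0.98$. Their distance from $x=1$ is then $\tau(\eta)-\frac14-t_0$. Let $f$ be the density of this quantity.

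For fixed noise, including the Gaussian variable in $\pi_\kappa$, the solution of (5.1) converges to the deterministic one in $C^1$ as a function of $\eta$. Indeed, $Z-\sqrt\kappa B$ solves an ordinary differential equation whose field converges to $b^0$ with all space derivatives. By Lemma 5.1 and dominated convergence, the law of $1-X(t_0)$ converges in total variation to $f(r)\,dr$.

With probability tending to one, $X$ has not hit $1$ before $t_0$, and does not return to $0.9$ before hitting $1$. So, up to a vanishing error, the remaining time is a passage time of Brownian motion with unit drift, with density

$$s\mapsto\int f(r)\frac r{\sqrt{2\pi\kappa s^3}}e^{-(r-s)^2/(2\kappa s)}\,dr .$$

This converges to $f(s)$ at every Lebesgue point. Scheffé's lemma gives convergence in $L^1$. ∎

**Proof of Theorem 1.3.** Let $R$ be a large integer. Put $\epsilon=D(R)$ and $\mu=E[\xi\mid\xi\le R]$, so that $1\le\mu<1.8$. The law of $\xi/\mu$ given $\xi\le R$ has mean $1$, is supported in $[0.55,R]$, and is within $\epsilon$ of the law of $\xi/\mu$.

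Let $\mathsf q$ be the quantile function of this conditional law. Smooth the function $\eta\mapsto\mathsf q(2|\eta|)$ on $\mathbb T^1$ by the heat kernel for a short time. The result $\tau$ is analytic and nonconstant, has mean $1$, and takes values in $[0.55,R]$. By Lemma 5.1, we may assume that the law of $\tau(U)$ is within $2\epsilon$ of that of $\xi/\mu$.

Take $b=b^0+(0,V)$ from Lemmas 5.3 and 5.4, with $V$ extended periodically. Then $\|b\|_\infty\le C_0(d)$. From now on $\kappa$ is sufficiently small, depending on $R$.

Start (5.1) at any point with $-1<X(0)\le0$. For $n\ge0$, let $S_n$ be the hitting time of $x=n$. In the mixing layer $X$ has unit drift, and elsewhere the field does not depend on $\kappa$. So Lemma 5.4(2) gives

$$P(S_0>R+1)\le\epsilon,$$

uniformly in the starting point.

Consider a turn starting at $(0,y)$. With probability tending to one, uniformly in $y$, the particle does not meet the delay layer before time $\frac14$, and does not return to the mixing layer during the rest of the turn. Lemmas 5.3 and 5.4 and the strong Markov property therefore give the following statements, conditionally on the past at $S_n$.

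(a) The law of $Z(S_n+\frac14)-(n,0)$ is within $2\epsilon$ of $\pi_\kappa$.

(b) The law of $S_{n+1}-S_n$ is within $5\epsilon$ of that of $\xi/\mu$.

Let $S$ be the first of the $S_n$ that exceeds $2R+1$. It is a stopping time. By (b), the first $4R+3$ increments can be replaced by independent copies of $\xi/\mu$, independent of $S_0$, with total error at most $5(4R+3)\epsilon$. The sum of these copies exceeds $2R+1$. By Lemma 5.2, the law of $S-(2R+1)$ is therefore within a negligible function of $R$ of the law with density $\mu e^{-\gamma}D(\mu s)$. In particular, $P(S>3R+1)$ is negligible.

By (a), the joint law of $S$ and of the position on $\mathbf T$ at time $S+\frac14$ is, up to a negligible error, the same for all starting points. Apply the strong Markov property at $S+\frac14$. The transition probabilities of (5.1) on $\mathbf T$ then satisfy

$$\sup_{z,z'}\|P_{3R+2}(z,\cdot)-P_{3R+2}(z',\cdot)\|_{TV}\le C_\lambda e^{-\lambda R}$$

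for every $\lambda$, with $C_\lambda$ independent of $R$ and $\kappa$.

An eigenfunction with nonzero eigenvalue is bounded and has mean zero. So $P_{3R+2}$ multiplies its supremum norm by at most $2C_\lambda e^{-\lambda R}$, and

$$\kappa\rho(b/\kappa)\ge\frac{\lambda R-\log(2C_\lambda)}{3R+2}.$$

Given $\lambda$, choose $R$ so that the right side is at least $\lambda/4$. For large $c$, take $\kappa=C_0/c$. Then $\|b/\kappa\|_\infty\le c$ and $\rho(b/\kappa)\ge\lambda c/(4C_0)$. Since $\lambda$ is arbitrary, the theorem follows. ∎

## 6. Concluding Remark

The following questions are not answered here.

- For $d\ge3$ and $1<p\le\infty$, Theorem 1.3 and Proposition 2.2 show that $\sup_{\|b\|_p\le c}\rho(b)$ is superlinear and at most quadratic. What is its order? The case of bounded kinetic energy, $p=2$, is of particular interest.
- What is the largest gap for $d=2$? Both constructions use the third dimension.
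- Does $c^{-2}\sup_{\|b\|_1\le c}\rho(b)$ converge as $c\to\infty$?
- Does Theorem 1.1 hold for a general target density, or on a general compact manifold? The cancellation in (3.4) is exact, and we have used the product structure of the flat torus to preserve it.

## References

1. O. Angel and A. E. Holroyd (2018), Perfect shuffling by lazy swaps, *Electron. Commun. Probab.* **23**.
2. A. Brown, P. R. Halmos and A. L. Shields (1965), Cesàro operators, *Acta Sci. Math. (Szeged)* **26**.
3. M. Camar-Eddine and P. Seppecher (2002), Closure of the set of diffusion functionals with respect to the Mosco-convergence, *Math. Models Methods Appl. Sci.* **12**.
4. C. Castro and S. J. Cox (2001), Achieving arbitrarily large decay in the damped wave equation, *SIAM J. Control Optim.* **39**, 1748–1755.
5. F. Chen, L. Lovász and I. Pak (1999), Lifting Markov chains to speed up mixing, *Proc. 31st STOC*.
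6. P. Constantin, A. Kiselev, L. Ryzhik and A. Zlatoš (2008), Diffusion and mixing in fluid flow, *Ann. of Math.* **168**, 643–674.
7. A. Eberle and F. Lörler (2024), Non-reversible lifts of reversible diffusion processes and relaxation times, arXiv:2402.05041.
8. K.-J. Engel and R. Nagel (2000), *One-Parameter Semigroups for Linear Evolution Equations*, Springer.
9. B. Franke, C.-R. Hwang, H.-M. Pai and S.-J. Sheu (2010), The behavior of the spectral gap under growing drift, *Trans. Amer. Math. Soc.* **362**, 1325–1350.
10. P. Freitas, N. Hefti and P. Siegl (2020), The damped wave equation with singular damping, arXiv:2002.03440.
11. E. Hess-Childs and K. Rowan (2025), A universal total anomalous dissipator, arXiv:2501.18526.
12. C.-R. Hwang, S.-Y. Hwang-Ma and S.-J. Sheu (1993), Accelerating Gaussian diffusions, *Ann. Appl. Probab.* **3**, 897–913.
13. L. Jin and M. Zworski (2017), A local trace formula for Anosov flows, *Ann. Henri Poincaré* **18**.
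14. T. Lelièvre, F. Nier and G. A. Pavliotis (2013), Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion, *J. Stat. Phys.* **152**.
15. J. C. Mehta and L. J. Schulman (2019), Edge expansion and spectral gap of nonnegative matrices, arXiv:1909.12497.
16. C. J. Miles and C. R. Doering (2018), Diffusion-limited mixing by incompressible flows, *Nonlinearity* **31**.
17. H.-M. Pai and C.-R. Hwang (2013), Accelerating Brownian motion on $N$-torus, *Statist. Probab. Lett.* **83**.
18. K. Rowan (2025), Superexponential dissipation enhancement on $\mathbb T^d$, arXiv:2509.02081.
19. S.-J. Sheu (2007), On the convergence rates to the equilibrium for the Brownian motion with divergence free drifts, Fifth Workshop on Markov Processes and Related Topics, Beijing Normal University.
20. B. Simon (2005), *Trace Ideals and Their Applications*, 2nd ed., Amer. Math. Soc.
21. A.-S. Sznitman and K. Widmayer (2026), On large drift enhancement for the relaxation time of averages, arXiv:2610.12425.
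22. G. Tenenbaum (2015), *Introduction to Analytic and Probabilistic Number Theory*, 3rd ed., Amer. Math. Soc.
23. D. Wei (2018), Diffusion and mixing in fluid flow via the resolvent estimate, arXiv:1811.11904.
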